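\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Thirty-Three Stalled Robots Can Block an Arbitrarily Large Team in Ordering-Flexible Surface Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coordinated guiding vector field (CGVF) of Hu, Zhang, Yao, Sun and Cao lets robots on a surface change their ordering. One may therefore expect a team to flow around members that have stalled, leaving behind a number of robots that is bounded in terms of the number of faults. We show that no such bound exists. Here a stalled robot has frozen virtual coordinates that continue to repel its neighbors. For every $N\geq18$, at most $33$ stalled robots can hold $N$ healthy robots in place forever, even though they leave free a corridor of width of order $N$ around the track of the target. This happens from a nonempty open set of initial states in which the target is already far ahead, for any $C^2$ surface parametrization with bounded derivative and any common attraction gain. The example is a stable arch of equal frictionless discs with $18$ rows and arbitrary span. In contrast, one stalled robot can block the whole team only from a set of initial states of measure zero.
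\end{abstract}

\section{Introduction}
Guiding vector fields with virtual coordinates steer robots onto paths and surfaces without singular points \cite{yao21}, and allow a team to coordinate by exchanging only these coordinates \cite{yao23}. A recent line of work removes the prescribed ordering of the team. Each virtual coordinate is attracted to that of a moving target and repelled by those of nearby robots. This design was developed for paths in \cite{hu23}, for surfaces in \cite{hu24}, and for higher-dimensional manifolds in \cite{hu25}. The surface law, called the coordinated guiding vector field (CGVF), is motivated in \cite{hu24} by changing environments and narrow passages, and \cite{hu25} reports simulations with robot breakdown. The convergence theorem of \cite{hu24} concerns a team without faults.

How far can that theorem be extended to a team in which $m$ robots have stalled and must still be avoided? On a path, scalar virtual coordinates that are kept apart cannot pass each other, so one stalled robot stops everyone behind it. On a surface, the healthy robots can go around. The evident obstruction is a triangular heap resting on a row of stalled robots. It has $m(m-1)/2$ members, which suggests that the damage is bounded by a function of $m$, and that blocking $N$ robots takes on the order of $\sqrt N$ faults.

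In robotics, it is classical that a potential field can trap a robot between closely spaced obstacles \cite{koren}, and deadlock of several robots has been described as an equilibrium of contact forces \cite{grover}. These results do not say how many robots a given number of small obstacles can hold.

Another relevant line of research is granular mechanics. As the target recedes, its attraction acts like increasing gravity, and the virtual coordinates behave like equal frictionless hard discs. Hopper experiments show that grains clog outlets by forming arches \cite{to}, and suggest that no outlet is too wide to clog \cite{thomas}. Those grains have friction, however. Without friction, an arch made of a single long row of discs buckles. B\"or\"oczky constructed arbitrarily long bridges of equal discs in which no disc can move alone \cite{boroczky,kahle}, but this property does not exclude collective motions. Dennis and Corwin obtained long bridges that resist collective motions \cite{dennis}; to our knowledge, their planar construction uses discs of several sizes. The CGVF has one safe distance, so only equal discs are available.

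In this note, we show that the number of faults needed to block a team does not grow with the team. There are three contributions.
\begin{enumerate}
\item We construct arches of equal frictionless discs with bounded thickness and arbitrary span. They rest on at most $33$ fixed discs and are stable under gravity against collective motions. We know of no earlier example of this kind.
\item We deduce that at most $33$ stalled robots can block $N\geq18$ healthy robots running the unmodified CGVF with a common attraction gain. This holds on a nonempty open set of initial states in which the target is far ahead.
\item We prove that, with one stalled robot, the whole team is blocked only from a null set of initial states. Hence the least number of faults that blocks the team on an open set lies between $2$ and $33$. Its exact value is left open.
\end{enumerate}

The construction uses two classical ideas: a rigid framework with a positive stress certifies the stability of a packing \cite{roth,connelly}, and a parabolic arch carries a uniform load by compression alone \cite{heyman}. The new ingredient is a periodic packing that can bend into a parabola without opening any loaded contact, but has no localized motion with this property.

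Section II states the model and the problem. Section III contains the construction and the proofs. Section IV gives an example and discusses the scope of the result, and Section V concludes.

{\it Notations:} $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. All congruences are modulo $3$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

\section{Preliminaries}
\subsection{The CGVF with Stalled Robots}
Let $f:\R^2\to\R^n$ parametrize the surface. Each healthy robot $i\in\mathcal V=\{1,\dots,N\}$ has a position $x_i\in\R^n$ and virtual coordinates $\Omega_i\in\R^2$. Put $\Phi_i=x_i-f(\Omega_i)$ and $F_i=Df(\Omega_i)$. The target is $\Omega^*(t)=\Omega^*(0)+t\nu$ with $\nu\neq0$, and $\widehat\Omega_i$ is its estimate by robot $i$. In vector form, the CGVF of \cite{hu24} is
\begin{equation}\label{cgvf}
\begin{aligned}
\dot x_i&=F_i\nu-K_i\Phi_i,\\
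\dot\Omega_i&=\nu+F_i^{\sf T}K_i\Phi_i-c(\Omega_i-\widehat\Omega_i)+\eta_i,\\
\eta_i&=\sum_{k\neq i}\alpha(\|\Omega_i-\Omega_k\|)\frac{\Omega_i-\Omega_k}{\|\Omega_i-\Omega_k\|}.
\end{aligned}
\end{equation}
The $K_i$ are positive diagonal matrices. The gain $c>0$ is common to all robots, as in the simulations of \cite{hu24}, where $\nu=\pm(1,1)$. For a safe distance $r>0$ and a sensing range $R>r$, we use the repulsion proposed there:
\begin{equation}\label{alpha}
\alpha(s)=\frac{(R-s)^2}{(s-r)^2}\ \ (r<s\leq R),\qquad \alpha(s)=0\ \ (s>R).
\end{equation}

In addition there are $m$ \emph{stalled} robots. Their virtual coordinates $\Omega_{N+1},\dots,\Omega_{N+m}$ are constant and are included in the sum defining $\eta_i$. This describes a robot that has stopped and must be avoided, or one whose last message is held by its neighbors.

\subsection{Assumptions}
The following assumptions hold throughout.

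\begin{assumption}\label{as1}
The map $f$ is $C^2$ and $Df$ is bounded.
\end{assumption}

\begin{assumption}\label{as2}
The errors $\widehat\Omega_i-\Omega^*$ are given bounded continuous functions of time. They may be zero.
\end{assumption}

\begin{assumption}\label{as3}
Initially, the virtual coordinates of all $N+m$ robots are pairwise more than $r$ apart.
\end{assumption}

\subsection{Gradient Form and Wells}
Choose an origin $o\in\R^2$ and a number $\tau>0$. Let $z_i=\Omega_i-o$ for $i\in\mathcal V$, and let $a$ list the stalled coordinates relative to $o$. Let $\mathcal P$ be the set of pairs of robots with at least one healthy member, and let $d_\ell(z,a)$ be the virtual distance of the pair $\ell$. Define
\[
G(z)=-\sum_{i\in\mathcal V}\frac{\langle\nu,z_i\rangle}{\|\nu\|},\qquad
U(z,a)=\sum_{\ell\in\mathcal P}\int_{d_\ell}^\infty\alpha(s)\,ds,
\]
and $\lambda(t)=c\|\nu\|(t+\tau)$. With gradients taken in $z$, \eqref{cgvf} gives
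\begin{equation}\label{grad}
\dot z=-\lambda\nabla J+b,\qquad J=G+U/\lambda,
\end{equation}
where
\[
b_i=\nu+F_i^{\sf T}K_i\Phi_i+c(\widehat\Omega_i-\Omega^*)+c(\Omega^*(0)-\tau\nu-o-z_i).
\]
Since $U\geq0$ and $\lambda$ increases,
\begin{equation}\label{Jdot}
\dot J\leq-\lambda\|\nabla J\|^2+\|b\|\,\|\nabla J\|.
\end{equation}
Moreover, $\tilde x_i=x_i-f(o)$ satisfies
\begin{equation}\label{filter}
\dot{\tilde x}_i=-K_i\tilde x_i+F_i\nu+K_i\big(f(o+z_i)-f(o)\big).
\end{equation}
By Assumption~\ref{as1}, bounds on $z$ and on $\Phi_i(0)$ therefore give bounds on $\tilde x_i$ and $\Phi_i$ that do not depend on $o$ or on time.

We call $(z,a)$ \emph{admissible} if $d_\ell\geq r$ for all $\ell\in\mathcal P$. One may think of discs of diameter $r$ with gravitational energy $G$.

\begin{definition}
(Well) A configuration $(z^0,a^0)$ is a well of radius $\delta>0$ if its $N+m$ points are pairwise more than $r$ apart, and $G(z)>G(z^0)$ whenever $(z,a^0)$ is admissible and $\|z-z^0\|=\delta$.
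\end{definition}

\subsection{Problem Formulation}
An initial state consists of the $x_i(0)$ and $\Omega_i(0)$, $i\in\mathcal V$, and the stalled coordinates.

\begin{definition}
(Blocking) An initial state is blocked if its solution exists for all $t\geq0$ and every $\Omega_i(t)$, $i\in\mathcal V$, remains bounded.
\end{definition}

In a blocked team, no $\dot\Omega_i$ has a nonzero limit, and every robot falls arbitrarily far behind the target. The maneuvering and coordination objectives of \cite{hu24} then fail for every nonempty group of healthy robots.

{\bf Problem 1:} Let $m^*(N)$ be the least $m$ for which the set of blocked initial states has nonempty interior. Does $m^*(N)$ tend to infinity with $N$?

Any guarantee that $m$ faults leave behind at most a number of robots depending only on $m$, even from almost every initial state, would imply a positive answer.

\section{Main Technical Result}
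We first describe an infinite packing, using $r$ as the unit of length. Let
\[
\e_0=(1,0),\quad \e_\pm=\Big(\pm\frac12,\frac{\sqrt3}2\Big),\quad
\mathbf s=\frac{\e_++4\e_-}{\sqrt{21}}.
\]
These are unit vectors, and $\e_0=\e_+-\e_-$. Rotate the axes so that $\nu$ is a positive multiple of $-\mathbf g$, where
\[
\mathbf g=30\e_++15\e_-.
\]
The words horizontal and vertical refer to these axes.

The packing has three \emph{decks} $k=0,1,2$; see Fig.~\ref{fig}. Deck $k$ has the sites $(j,h)$, with column $j\in\mathbb Z$ and row $h\in\{0,\dots,5\}$, located at
\[
j\e_0+h\e_++k(5\e_++\mathbf s).
\]
The sites with $h=2$ and $j\equiv0$ are omitted. Row $0$ of each deck is its \emph{rib}.

Distinct sites are at distance at least $1$, and a pair at distance $1$ is a \emph{contact}. Within a deck, the contacts are those of the triangular lattice. Since $\|\mathbf s+i\e_0\|^2=1+i^2-3i/\sqrt{21}$, the only contacts between decks join $(j,5)$ to the site $(j,0)$ of the next deck. We call these \emph{seats}. The horizontal contacts between $(j-1,h)$ and $(j,h)$ with $j\equiv0$ and $h\in\{3,4,5\}$ are called \emph{struts}. A contact is \emph{bearing} if it is a seat, a strut, or parallel to $\e_+$ or $\e_-$.

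\begin{figure}[!t]
\centering
\begin{tikzpicture}[scale=0.6]
\foreach \j in {0,...,9}{
 \foreach \h in {1,3,4,5}{\draw ({\j+0.5*\h},{0.866*\h}) circle (0.5);}
 \draw[fill=gray!35] (\j,0) circle (0.5);
 \draw[fill=gray!35] ({\j+2.173},5.275) circle (0.5);}
\foreach \j in {1,2,4,5,7,8}{\draw ({\j+1},1.732) circle (0.5);}
\foreach \j in {3,6,9}{\foreach \h in {3,4,5}{
 \draw[very thick] ({\j-1+0.5*\h},{0.866*\h}) -- ++(1,0);}}
\end{tikzpicture}
\caption{Columns $0$ to $9$ of one deck, with the rib of the next deck. Ribs are shaded, and struts are drawn as thick segments.}
\label{fig}
\end{figure}

A \emph{field} $v$ assigns a displacement to each site. We use the components $p=\langle v,\e_+\rangle$ and $q=\langle v,\e_-\rangle$. The horizontal and vertical components are then $p-q$ and $(p+q)/\sqrt3$. A field is \emph{upright} if it is vertical on the ribs. In that case $Y_j^k$ denotes the common value of $p$ and $q$ at the site $(j,0)$ of deck $k$. When the deck is understood, we write $Y=Y^k$ and $Y'=Y^{k+1}$.

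Let $D_\ell(v)$ be the first-order change in the length of a contact $\ell$. Along $\e_+$, $\e_-$ and $\e_0$, it is the increment of $p$, $q$ and $p-q$, respectively. For a seat and an upright field,
\begin{equation}\label{seat}
\sqrt{21}\,D_\ell(v)=5Y'_j-p(j,5)-4q(j,5).
\end{equation}

The proof has five steps. Step 1 finds the fields that preserve all bearing contacts, and Step 2 finds positive contact forces. Step 3 bends a finite piece of the packing into a well. Step 4 shows that a well traps the closed loop. Step 5 treats a single stalled robot.

\subsection{Bending and Rigidity}
\begin{lemma}\label{flex}
(a) There is an upright field $v^{\rm b}$ such that
\[
Y^k_{j+1}-2Y^k_j+Y^k_{j-1}=-1\quad\text{for all }j,k,
\]
$D_\ell(v^{\rm b})=0$ for every bearing contact, and $D_\ell(v^{\rm b})\geq0$ for every contact.

(b) If an upright field $v$ has finite support and $D_\ell(v)=0$ for every bearing contact, then $v=0$.
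\end{lemma}

\begin{proof}
Consider an upright field on one deck. It preserves the contacts along $\e_\pm$ exactly when
\[
p(j,h)=Y_j,\qquad q(j,h)=Y_{j+h},
\]
except above an omitted site. There, for $h\geq3$, we have $p(j,h)=P_j$ if $j\equiv0$, and $q(j,h)=Q_{j+h}$ if $j+h\equiv2$, with free values $P_j$ and $Q_{j+h}$.

For $j\equiv0$, the struts in rows $3,4,5$ require
\[
P_j-Y_{j-1}=Y_{j+3}-Q_{j+2}=Y_{j+4}-Y_{j+3}=Q_{j+5}-Y_{j+4}.
\]
Together with the same equations for $j-3$, this gives
\begin{equation}\label{PQ}
\begin{aligned}
P_j&=Y_{j-1}+Y_{j+4}-Y_{j+3},\\
Q_{j+2}&=2Y_{j+3}-Y_{j+4}=2Y_{j+1}-Y_j.
\end{aligned}
\end{equation}
Hence $Y$ extends to a field preserving the bearing contacts of the deck if and only if
\begin{equation}\label{tie}
Y_j-2Y_{j+1}+2Y_{j+3}-Y_{j+4}=0\qquad(j\equiv0),
\end{equation}
and the extension is unique. By \eqref{seat}, the seats are preserved exactly when
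\begin{equation}\label{transfer}
5Y'_j=\begin{cases}
Y_{j-1}-5Y_{j+3}+9Y_{j+4},&j\equiv0,\\
Y_j+4Y_{j+5},&j\not\equiv0.
\end{cases}
\end{equation}

(a) Let $Y$ have constant second difference $-1$. Then \eqref{tie} holds, and \eqref{PQ} gives $P_j=Y_j-4$ and $Q_{j+2}=Y_{j+2}+1$. These two deviations cancel in \eqref{seat}. Thus $5Y'_j=Y_j+4Y_{j+5}$ for all $j$, and $Y'$ again has second difference $-1$. Starting from $Y^0_j=-j^2/2$, we obtain a field on all three decks.

It remains to check the horizontal contact from $(j,h)$ to $(j+1,h)$. For $h\leq2$, it has $D_\ell=h$. For $j\equiv0,1,2$, the values in rows $3$, $4$ and $5$ are
\[
(7,2,0),\qquad(7,5,0),\qquad(10,5,0),
\]
respectively. All of them are nonnegative.

(b) The field is determined by $Y^0$. Form the vector $\widehat Y(\zeta)$ of Laurent polynomials $\sum_lY^0_{3l+i}\zeta^l$, $i=0,1,2$. By \eqref{transfer}, the conditions \eqref{tie} for the three decks read $M(\zeta)\widehat Y(\zeta)=0$, where $M$ is a $3\times3$ matrix of Laurent polynomials. It suffices to show that $\det M(-1)\neq0$. This says that the three conditions have no nonzero solution with $Y^0_{j+3}=-Y^0_j$.

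For sequences with this sign change, \eqref{tie} becomes $Y_1=-Y_0$, and \eqref{transfer} then gives
\[
5(Y'_0,Y'_1,Y'_2)=(14Y_0-Y_2,\ 3Y_0,\ Y_2-4Y_0).
\]
So \eqref{tie} holds on the next deck only if $Y_2=17Y_0$. Both $(Y^0_0,Y^0_1,Y^0_2)$ and $(Y^1_0,Y^1_1,Y^1_2)$ must therefore be multiples of $(1,-1,17)$. But this vector is mapped to $(-3,3,13)/5$, which is not such a multiple. Hence $Y^0=0$.
\end{proof}

\subsection{Positive Contact Forces}
\begin{lemma}\label{stress}
There are positive numbers $\mu_\ell$, one for each bearing contact, and $H_0,H_1,H_2>0$ such that every upright field of finite support satisfies
\begin{equation}\label{work}
\sum_{\rm sites}\langle\mathbf g,v\rangle=\sum_{\ell\ {\rm bearing}}\mu_\ell D_\ell(v)+\sum_{k=0}^2H_k\sum_jY_j^k.
\end{equation}
\end{lemma}

\begin{proof}
In a given deck, let $A(j,h)$ and $B(j,h)$ be the values of $\mu_\ell$ on the contacts from $(j,h)$ to $(j,h-1)$ and to $(j+1,h-1)$. Set them to zero if the contact does not exist. Let $s_h$ be the value on the struts of row $h$, with $s_1=s_2=0$. Let $\sqrt{21}\,w_j$ be the value on the seat above $(j,5)$, with $w_j=0$ in the top deck. Finally, let $\chi_j=1,0,-1$ for $j\equiv0,1,2$.

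We have $\langle\mathbf g,v\rangle=30p+15q$. Comparing the coefficients of $p$ and $q$ in \eqref{work} at a site with $h\geq1$ gives
\begin{equation}\label{rec}
\begin{aligned}
A(j,h)&=A(j,h+1)+30-s_h\chi_j,\\
B(j,h)&=B(j-1,h+1)+15+s_h\chi_j,
\end{aligned}
\end{equation}
where $A(j,6)$ means $w_j$ and $B(j-1,6)$ means $4w_j$. Comparing the coefficients of $Y_j^k$ gives
\begin{equation}\label{rib}
T_j:=45+A(j,1)+B(j-1,1)=H_k+5w_j^-,
\end{equation}
where $w^-$ is the value of $w$ in deck $k-1$, and $w^-=0$ for $k=0$.

Table~\ref{tab} lists a solution of \eqref{rec} with period $3$. Its zero entries correspond exactly to contacts that do not exist. It also satisfies \eqref{rib}, because
\begin{align*}
(180,285,300)&=140(1,1,1)+5(8,29,32),\\
(340,430,340)&=315(1,1,1)+5(5,23,5),
\end{align*}
and $T_j=310$ for all $j$ in deck $0$.
\end{proof}

\begin{table}[!t]
\caption{Contact forces, for $j\equiv0,1,2$}
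\label{tab}
\centering
\begin{tabular}{c|c|c|c}
&deck 2&deck 1&deck 0\\\hline
$s_3,s_4,s_5$&55, 25, 10&83, 9, 6&76, 8, 11\\
$w_j$&0, 0, 0&8, 29, 32&5, 23, 5\\\hline
$A(j,5)$&20, 30, 40&32, 59, 68&24, 53, 46\\
$A(j,4)$&25, 60, 95&53, 89, 107&46, 83, 84\\
$A(j,3)$&0, 90, 180&0, 119, 220&0, 113, 190\\
$A(j,2)$&0, 120, 210&0, 149, 250&0, 143, 220\\
$A(j,1)$&30, 150, 240&30, 179, 280&30, 173, 250\\\hline
$B(j,5)$&25, 15, 5&53, 131, 137&46, 107, 24\\
$B(j,4)$&45, 40, 5&161, 68, 137&47, 61, 114\\
$B(j,3)$&75, 60, 0&235, 176, 0&205, 62, 0\\
$B(j,2)$&0, 90, 75&0, 250, 191&0, 220, 77\\
$B(j,1)$&90, 15, 105&206, 15, 265&92, 15, 235\\\hline
$T_j$&180, 285, 300&340, 430, 340&310, 310, 310\\
$H_k$&140&315&310
\end{tabular}
\end{table}

\subsection{A Stable Arch of Arbitrary Span}
\begin{lemma}\label{arch}
For every $N\geq18$, there is a well of radius less than $r/20$ with $N$ healthy and at most $33$ stalled robots. The stalled robots lie outside a strip that is parallel to $\nu$, passes between them, and has width greater than $(N/19-4)r$. (The last claim is empty for $N\leq76$.)
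\end{lemma}

\begin{proof}
\emph{The finite piece.} Number the rows of the packing by $\bar h=6k+h\in\{0,\dots,17\}$. Order the sites with $j\geq1$ by column, and within a column by $\bar h$. Place the healthy robots on the first $N$ sites. Every row contains one, because column $1$ has $18$ sites.

Let the last healthy site have column $j_*$ and row $\bar h_*$. Place stalled robots on the $15$ sites of column $0$, on the sites of column $j_*$ with $\bar h>\bar h_*$, and on those of column $j_*+1$ with $\bar h\leq\bar h_*$. There are at most $33$ of them. A contact changes $(j,\bar h)$ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$, so every site in contact with a healthy site is occupied.

The unit vector $(3\sqrt3,-1)/(2\sqrt7)$ is perpendicular to $\nu$. The coordinate of a site along it is
\[
\frac{\sqrt3}{2\sqrt7}(3j+h+5k)-\frac k2.
\]
This is less than $4$ in column $0$, and at least $0.98j_*$ in the columns $j\geq j_*$. Since $j_*\geq N/18$, the required strip exists, and it survives a small deformation.

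\emph{Bending.} From now on $N$ is fixed, and constants may depend on it. Let $v^{\rm o}$ have vertical component $L\bar h$. Let its horizontal component be $0$ on the ribs and $j$ elsewhere. For large $L$, every contact of the finite piece that does not lie along a rib has $D_\ell(v^{\rm o})>0$.

For small $\varepsilon>0$, displace all robots by $\varepsilon v^{\rm b}+\varepsilon^{3/2}v^{\rm o}$. Along a rib, the vertical increment from column $j$ to $j+1$ becomes $\varepsilon\sigma_j$, where $\sigma_{j-1}-\sigma_j=2/\sqrt3$ by Lemma~\ref{flex}(a). Next, move the robots of each rib horizontally by $O(\varepsilon^2)$, so that the horizontal increments become
\[
\sqrt{1-\varepsilon^2\sigma_j^2}+\varepsilon^3.
\]
Call the result $(z^0,a^0)$. Consecutive robots of a rib are more than $1$ apart. Every other contact now has length
\begin{equation}\label{length}
1+\varepsilon D_\ell(v^{\rm b})+\varepsilon^{3/2}D_\ell(v^{\rm o})+O(\varepsilon^2)>1.
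\end{equation}
The remaining pairs are more than $1$ apart by continuity.

\emph{The energy barrier.} Let $(z^0+\varepsilon v,a^0)$ be admissible with $\|v\|\leq1$, and extend $v$ by zero to all other sites. The estimates below are uniform in $v$. Since $D_\ell(v^{\rm b})=0$ on bearing contacts, \eqref{length} implies
\begin{equation}\label{almost}
D_\ell(v)\geq-O(\sqrt\varepsilon)\qquad(\ell\text{ bearing}).
\end{equation}

Along one rib, let $u_j$ and $y_j$ be the horizontal and vertical components of $v$, and let $\Delta$ be the forward difference. Admissibility requires
\[
\sqrt{1-\varepsilon^2\sigma_j^2}+\varepsilon^3+\varepsilon\Delta u_j\geq\sqrt{1-\varepsilon^2(\sigma_j+\Delta y_j)^2},
\]
and hence
\begin{equation}\label{ribineq}
\Delta u_j\geq-\varepsilon\big(\sigma_j\Delta y_j+\tfrac12(\Delta y_j)^2\big)-O(\varepsilon^2).
\end{equation}
Both ends of the rib are stalled, so $\sum_j\Delta u_j=0$. This has two consequences. First, $u_j=O(\varepsilon)$ for all $j$. Second, summing \eqref{ribineq} and then summing by parts gives
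\begin{equation}\label{mean}
\frac2{\sqrt3}\sum_jy_j=\sum_j\sigma_j\Delta y_j\geq-2\|v\|^2-O(\varepsilon).
\end{equation}

Let $\bar v=v+O(\varepsilon)$ be the upright field obtained by setting $u_j=0$ on the three ribs. By Lemma~\ref{flex}(b), $\sum\mu_\ell|D_\ell(\cdot)|$ is a norm on the finite-dimensional space of upright fields supported on the healthy sites. So it is at least $\kappa\|\cdot\|$, with $\kappa>0$ independent of $\varepsilon$. By \eqref{almost}, $D_\ell(\bar v)\geq|D_\ell(\bar v)|-O(\sqrt\varepsilon)$ on bearing contacts. Applying \eqref{work} to $\bar v$ and using \eqref{mean}, we obtain
\[
\sum_{i\in\mathcal V}\langle\mathbf g,v_i\rangle\geq\kappa\|v\|-C\|v\|^2-O(\sqrt\varepsilon).
\]
Fix $\theta\in(0,1)$ with $C\theta<\kappa$. For small $\varepsilon$, the right side is positive whenever $\|v\|=\theta$. The left side is a positive multiple of $G(z^0+\varepsilon v)-G(z^0)$. Thus $(z^0,a^0)$ is a well of radius $\varepsilon\theta$.
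\end{proof}

Minimizing $G$ over the admissible part of the ball gives an interior minimizer, and hence the following statement.

\begin{corollary}
For every $N\geq18$, there is a local minimum of the gravitational energy of $N$ equal frictionless hard discs supported by at most $33$ fixed discs of the same size. It is an arch of bounded thickness whose span grows linearly with $N$.
\end{corollary}

\subsection{A Well Traps the Closed Loop}
The term $b$ in \eqref{grad} does not vanish, so $J$ need not decrease. We find one level that $J$ cannot cross. The limit argument is the usual one for barrier methods \cite{fiacco}.

\begin{lemma}\label{trap}
Arbitrarily near any well of radius $\delta$, there is a nonempty open set $\mathcal W$ of configurations with the following property. Let $\tau$ be sufficiently large and $o=\Omega^*(0)-\tau\nu$. If $(z(0),a)\in\mathcal W$ and $\|\Phi_i(0)\|<1$ for all $i$, then the solution of \eqref{cgvf} exists and satisfies $\|z(t)-z(0)\|<2\delta$ for all $t\geq0$.
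\end{lemma}

\begin{proof}
Let $(z^0,a^0)$ be the well. Admissibility is a closed condition and the sphere is compact, so all nearby configurations are also wells of radius $\delta$.

\emph{Choice of a level.} We use the following fact \cite[Ch.~2]{bcr}. A set defined by polynomial equations, inequalities and quantifiers has finitely many connected components. Any two points of a component are joined within it by a continuous path that is differentiable except at finitely many points.

Fix a nonempty set $E\subset\mathcal P$. Consider the pairs $(z,\rho)$ with $\rho>0$ such that, for some positive numbers $\pi_\ell$,
\begin{equation}\label{lock}
d_\ell(z,a^0)=\rho\ \ (\ell\in E),\qquad\sum_{\ell\in E}\pi_\ell\nabla d_\ell=0.
\end{equation}
Along a path in this set, $\dot\rho\sum\pi_\ell=\sum\pi_\ell\dot d_\ell=0$. So only finitely many values of $\rho$ occur. After dilating $(z^0,a^0)$ by a factor close to $1$, we may assume that $\rho=r$ occurs for no $E$.

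Similarly, consider the points $z$ such that, for some $E$,
\begin{equation}\label{kkt}
d_\ell(z,a^0)=r\ \ (\ell\in E),\qquad\nabla G\in\operatorname{span}_{\ell\in E}\nabla d_\ell.
\end{equation}
For fixed $E$, we have $\dot G=0$ along paths of such points. So $G$ takes finitely many values on them. Choose $\beta>G(z^0)$ different from these values, and so close to $G(z^0)$ that $G>\beta$ at all admissible points of the sphere $\|z-z^0\|=\delta$. By compactness, the latter property persists for $a$ near $a^0$.

\emph{A gradient bound.} We claim that there is $\gamma>0$ such that, for all large $\lambda$ and all $a$ near $a^0$,
\begin{equation}\label{slope}
\|z-z^0\|\leq\delta,\ \ \min_\ell d_\ell>r,\ \ J=\beta\ \Longrightarrow\ \|\nabla J\|\geq\gamma.
\end{equation}
Otherwise, there is a sequence of such points with $\lambda\to\infty$, $a\to a^0$, $z\to\bar z$, and
\[
\nabla J=\nabla G-\sum_\ell\pi_\ell\nabla d_\ell\to0,\qquad\pi_\ell=\alpha(d_\ell)/\lambda.
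\]
Note that $\pi_\ell\to0$ unless $d_\ell(\bar z,a^0)=r$. If $\sum\pi_\ell$ were unbounded, dividing by it and passing to a subsequence would give \eqref{lock} with $\rho=r$. Hence the $\pi_\ell$ are bounded, and $\bar z$ satisfies \eqref{kkt}.

Since $\alpha$ is nonincreasing, every $s>0$ satisfies
\[
\frac1\lambda\int_{d_\ell}^\infty\alpha\leq s\pi_\ell+\frac1\lambda\int_{r+s}^\infty\alpha.
\]
Thus $U/\lambda\to0$ and $G(\bar z)=\beta$. This contradicts the choice of $\beta$ and proves \eqref{slope}.

\emph{Invariance.} Let $\mathcal W$ be a small neighborhood of $(z^0,a^0)$. For large $\tau$, we have $J<\beta$ on $\mathcal W$ at time $0$. As long as $\|z-z^0\|\leq\delta$, equation \eqref{filter} and the choice of $o$ give $\|b\|\leq\bar b$, with $\bar b$ independent of $t$ and $\tau$. Take $\tau$ so large that also $\lambda(0)\gamma>\bar b$.

The solution cannot reach the sphere before $J$ reaches $\beta$, because $J\geq G$. At a first time with $J=\beta$, \eqref{Jdot} and \eqref{slope} would give $\dot J<0$, which is impossible. So $J<\beta$ and $\|z-z^0\|<\delta$ throughout. On bounded time intervals, $J<\beta$ bounds $U$. Since $\int_r^R\alpha=\infty$, this keeps every $d_\ell$ away from $r$. The positions are bounded by \eqref{filter}, so the solution is global.
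\end{proof}

\subsection{A Single Stalled Robot}
\begin{lemma}\label{one}
Let $m=1$ and $N\geq1$. For each location of the stalled robot, the blocked initial states of the healthy robots form a set of Lebesgue measure zero.
\end{lemma}

\begin{proof}
Take $\tau=1$ and put $o$ at the stalled robot, which we label $0$. Use axes in which $\nu$ is a positive multiple of $(0,-1)$, and write $z_i=(\xi_i,y_i)$. Then $G=\sum y_i$. Consider a blocked solution, so that $z$, $x$ and $b$ are bounded. In the first two parts, constants may depend on this solution, and $t$ is large.

\emph{The robots line up.} Let $\omega_\ell=\alpha(d_\ell)/d_\ell$, and let $\Delta_\ell$ be the difference across the pair $\ell$. For a polynomial $\psi$ on $\R^2$ with $\nabla\psi(0)=0$, equation \eqref{grad} gives
\begin{align*}
\frac d{dt}\sum_i\psi(z_i)={}&\sum_\ell\omega_\ell\langle\Delta_\ell\nabla\psi,\Delta_\ell z\rangle\\
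&-\lambda\sum_i\partial_y\psi(z_i)+\sum_i\langle\nabla\psi(z_i),b_i\rangle.
\end{align*}
Let $X(t)=\sup_{s\geq t}\|\xi(s)\|$. The choices $\psi=\xi^2+y^2$ and $\psi=\xi^2$ yield
\[
\int_t^{t+1}\sum_\ell\omega_\ell\leq Ct,\qquad
\int_t^{t+1}\sum_\ell\omega_\ell(\Delta_\ell\xi)^2\leq CX(t).
\]
The second choice also shows that $\|\xi\|$ decreases at a bounded rate, so $\|\xi(t)\|^3\leq C\int_t^{t+1}\|\xi\|^2$.

For $\psi=\xi^2y$, the term of the pair $\ell$ is at most $C\omega_\ell((\Delta_\ell\xi)^2+\|\xi\||\Delta_\ell\xi|)$. Integration and the Cauchy--Schwarz inequality give
\[
\|\xi(t)\|^3\leq C\int_t^{t+1}\|\xi\|^2\leq Ct^{-1}+Ct^{-1/2}X(t)^{3/2}.
\]
The right side is nonincreasing, so it also bounds $X(t)^3$. It follows that
\begin{equation}\label{lateral}
\|\xi(t)\|=O(t^{-1/3}).
\end{equation}

All distances exceed $r$, so the order of $y_0,\dots,y_N$ is eventually fixed. If the lowest robot were healthy, it would satisfy $\dot y_i\leq-\lambda+C$ and be unbounded. After relabeling, $0=y_0<y_1<\dots<y_N$. The heights of nonconsecutive robots eventually differ by at least $3r/2$, so their repulsions are bounded and Lipschitz. We remove these pairs from $U$ and include their forces in $b$.

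\emph{The gaps.} Let $g_i=\|z_i-z_{i-1}\|-r$. By \eqref{alpha}, as $g\downarrow0$,
\[
\alpha(r+g)\asymp g^{-2},\quad-\alpha'(r+g)\asymp g^{-3},\quad\int_{r+g}^\infty\alpha\asymp g^{-1}.
\]
By \eqref{Jdot}, $\dot J\leq-\frac\lambda2\|\nabla J\|^2+C/t$. Hence $0\leq J\leq C\log t$, and each interval $[t-1,t]$ contains a time at which $\|\nabla J\|^2\leq Ct^{-1}\log t$. At that time, summing $\partial J/\partial y_k$ over $k\geq i$ gives
\[
\alpha(r+g_i)/\lambda=N-i+1+o(1).
\]
So all $g_i\asymp t^{-1/2}$ at that time, and
\[
J\leq rN(N+1)/2+Ct^{-1/2}.
\]
As $\dot J\leq C/t$, this bound also holds at time $t$, with a larger $C$. On the other hand, $y_i-y_{i-1}=r+g_i+O(t^{-2/3})$ by \eqref{lateral}. Therefore $\sum g_i+U/\lambda\leq Ct^{-1/2}$, which implies
\begin{equation}\label{gaps}
g_i(t)\asymp t^{-1/2}\quad\text{for all large }t.
\end{equation}

\emph{Instability.} Divide the blocked solutions into countably many classes. Within a class, the final order is the same. So are a bound on the solutions, the constants in \eqref{lateral} and \eqref{gaps}, and a time after which these properties hold. Constants now depend only on the class.

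Take two solutions in one class, and write $\delta z$, $\delta x$ for their differences. Join their two values of $z_i-z_{i-1}$ by a segment. A vector on it has length $d$ with $d-r\asymp t^{-1/2}$, and direction $(n_1,n_2)$ with $n_1^2=O(t^{-2/3})$. Let $\mathcal D$ be the Jacobian of the force $u\mapsto\alpha(\|u\|)u/\|u\|$ at this vector. With $\omega=\alpha(d)/d\asymp t$ and $\varsigma=-\alpha'(d)\asymp t^{3/2}$, we have
\begin{align*}
\langle(u_1,-u_2),\mathcal Du\rangle
&=(\omega n_2^2-\varsigma n_1^2)u_1^2+(\varsigma n_2^2-\omega n_1^2)u_2^2\\
&\geq t\|u\|^2/C.
\end{align*}

Since $\delta z_0=0$, we have $\sum_i\|\delta z_i-\delta z_{i-1}\|^2\geq\|\delta z\|^2/C$. Also $\delta b=O(\|\delta z\|+\|\delta x\|)$ and $\delta\dot x_i=-K_i\delta x_i+O(\|\delta z\|)$. Let $k_0$ be the least diagonal entry of the $K_i$, and put
\[
S=\|\delta\xi\|^2-\|\delta y\|^2-\|\delta x\|^2.
\]
After a time $T$ depending only on the class,
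\[
\dot S\geq\frac tC\|\delta z\|^2-C\|\delta z\|\|\delta x\|+2k_0\|\delta x\|^2\geq k_0S.
\]
Since $S$ is bounded, $S(T)\leq0$. So the states of the class at time $T$ lie on a Lipschitz graph giving $\xi$ in terms of $(y,x)$, which is a null set. The flow from time $T$ back to time $0$ is locally Lipschitz and preserves null sets. Taking the union over the classes completes the proof.
\end{proof}

\subsection{Blocking of Ordering-Flexible Surface Navigation}
\begin{theorem}\label{main}
Consider the CGVF \eqref{cgvf}, \eqref{alpha} under Assumptions~\ref{as1}--\ref{as3}, with any parameters $K_i$, $c$, $\nu$, $r$, $R$. For every $N\geq18$,
\[
2\leq m^*(N)\leq33.
\]
More precisely, for some $m\leq33$ there is a nonempty open set of initial states, located far behind the target, from which
\[
\|\Omega_i(t)-\Omega_i(0)\|<r/10\qquad\text{for all }i\in\mathcal V,\ t\geq0.
\]
In these states, the virtual coordinates of every stalled robot are more than $(N/38-2)r$ from the line traveled by the target.
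\end{theorem}

\begin{proof}
Translate the well of Lemma~\ref{arch} so that its strip is centered on the line $\R\nu$, and apply Lemma~\ref{trap}. This gives the open set and the upper bound. Lemma~\ref{one} excludes $m=1$. For $m=0$, the repulsions sum to zero, so a bounded solution would satisfy $\dot G=-N\lambda+O(1)$, which is impossible.
\end{proof}

\begin{remark}
The well does not depend on $\alpha$. Lemma~\ref{trap} uses only that $\alpha$ is locally Lipschitz, nonincreasing, zero beyond $R$, and not integrable at $r$. So the upper bound holds for every such repulsion. Neither reshaping it nor retuning the gains in \eqref{cgvf} can bound the damage in terms of the number of faults.
\end{remark}

\section{Example and Scope}
Take the torus parametrization and the parameters $r=0.4$, $R=0.6$, $c=3$ of \cite{hu24}, and fill columns $1$ to $299$ with healthy robots. Columns $0$ and $300$ have $15$ sites each. By Lemmas~\ref{arch} and~\ref{trap}, these $30$ stalled robots block $N=5085$ healthy ones, while leaving a free corridor of more than $290$ safe distances. A triangular heap on $30$ stalled robots has only $435$ members. Adding three columns adds $51$ blocked robots and no faults. These figures follow from the proofs; no simulation is used.

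Theorem~\ref{main} is a worst-case statement. The open set may be very small, and the required lead of the target depends on $N$. We do not claim that the arch arises from a typical failure in a settled formation. What the theorem excludes is a guarantee of bounded damage from all, or almost all, initial states.

The fault model also matters. If stalled robots are detected and deleted from the neighbor sets, the healthy robots obey the fault-free law, but they no longer keep their distance from the stalled ones. Finally, Lemma~\ref{one} concerns blocking of the whole team. It does not assert that every robot rejoins the target.

\section{Conclusion}
A second virtual coordinate prevents a single stalled robot from blocking a team, apart from a null set of initial states. It does not bound the damage caused by a fixed number of faults: at most $33$ stalled robots can support an arch that contains the whole team and persists forever. It remains open whether two stalled robots suffice for arbitrarily large teams, and whether a bounded number suffices with three or more virtual coordinates.

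\end{document}
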